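\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Vector Equilibrium Problems on Convexly Determining Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the dense subsets $D$ of a compact convex set on which it suffices to impose the hypotheses of Ky Fan's theorem for vector bifunctions. The weak equilibrium problem with test points in $D$ is always solvable if and only if every real convex function on the convex hull of $D$ has the same infimum over $D$ as over that hull. This strictly extends L\'aszl\'o's theorem on self-segment-dense sets. In particular, every dense set is sufficient in finite dimension, whereas every infinite dimensional compact convex set has an open dense subset that is not. For the strong problem, under a mild condition on the cone, self-segment-denseness turns out to be necessary. Applications concern minimax theorems and vector variational inequalities.
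\end{abstract}

\maketitle

\section{Introduction}

Many existence theorems in optimization, game theory and mathematical economics follow from Ky Fan's minimax inequality \cite{Fan72}. For a real bifunction $\varphi$ on a compact convex set $K$, it provides a point $x_0$ with $\varphi(x_0,\cdot)\ge0$ whenever $\varphi$ is upper semicontinuous in the first variable, quasiconvex in the second and nonnegative on the diagonal. It is natural to ask on how small a part of $K$ hypotheses of this kind have to be checked.

We study this question for a bifunction $f:K\times K\to Z$, where the space $Z$ is ordered by a convex pointed cone $C$. The \emph{weak vector equilibrium problem} (see \cite{AOS}) asks for $x_0\in K$ with
\begin{equation}\label{weak}
f(x_0,y)\notin-\inte C,\quad\forall y\in K,
\end{equation}
and the \emph{strong} one asks for $x_0\in K$ with
\begin{equation}\label{strong}
f(x_0,y)\notin-C\setminus\{0\},\quad\forall y\in K.
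\end{equation}

Following L\'aszl\'o and Viorel \cite{LV}, a dense subset $D$ of $K$ is called \emph{self-segment-dense} if $D\cap[a,b]$ is dense in the segment $[a,b]$ for all $a,b\in D$. Our starting point is the following theorem of L\'aszl\'o \cite[Theorem 3.1]{La}, whose scalar case is in \cite{LV}.

\begin{theorem}\label{tL}
Let $X$ and $Z$ be Hausdorff locally convex spaces, $C\subseteq Z$ a convex pointed cone with nonempty interior, and $K\subseteq X$ a nonempty compact convex set. Let $D$ be self-segment-dense in $K$, and suppose that $f:K\times K\to Z$ has these properties:
\begin{itemize}
\item[(i)] $f(\cdot,y)$ is $C$-upper semicontinuous on $K$ for every $y\in D$;
\item[(ii)] $f(x,\cdot)$ is $C$-upper semicontinuous at each point of $K\setminus D$ for every $x\in K$;
\item[(iii)] $f(x,\cdot)$ is $C$-convex on $D$ for every $x\in D$;
\item[(iv)] $f(x,x)\notin-\inte C$ for every $x\in D$.
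\end{itemize}
Then problem \eqref{weak} has a solution.
\end{theorem}

The labels (i)--(iv) keep this meaning throughout the paper.

Denseness of $D$ alone is not sufficient: the unit sphere of $l_2$, which is weakly dense in the unit ball, gives a counterexample \cite{La,LV}. Later work has treated locally segment-dense sets \cite{JFM}, quasi-self-segment-dense sets \cite{Ja}, minimax theorems \cite{La2} and pairs of set-valued bifunctions \cite{Hu}. The equilibrium theorems in these papers retain a denseness condition along segments. As far as we know, the sets $D$ for which Theorem \ref{tL} is true have not been identified, even in the plane.

We identify them here. Call $D$ \emph{convexly determining} if
\begin{equation}\label{det}
\inf_{D}\varphi=\inf_{\co D}\varphi\quad\text{for every convex function }\varphi:\co D\to\R.
\end{equation}
We prove that Theorem \ref{tL} holds for every dense convexly determining set. Moreover, \eqref{det} is necessary and sufficient for (i), (iii) and (iv) to guarantee a solution against all test points $y\in D$ (Theorem \ref{main}). Every self-segment-dense set satisfies \eqref{det}. So does every dense subset of a finite dimensional convex set, and so do some sets whose trace on each nontrivial polytope is nowhere dense. Hypothesis (ii) restricts the bifunctions further, and we also give the exact condition on $D$ when it is imposed (Theorem \ref{verbatim}). One consequence is that ``self-segment-dense'' can be replaced by ``dense'' in Theorem \ref{tL} exactly when $K$ is finite dimensional (Theorem \ref{dim}). The strong problem behaves differently. For cones such as $\R^m_+$ with $m\ge2$, the counterpart of Theorem \ref{tL} proved in \cite{La} holds only on self-segment-dense sets (Theorem \ref{tstrong}).

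The equality in \eqref{det} appears in \cite[Remark 3.12]{La2}, for lower semicontinuous convex functions, as a consequence of self-segment-denseness. The related question of when convex functions that agree on a dense set coincide was studied by Benoist and Daniilidis \cite{BD}, and its answer also depends on the dimension. Like \cite{La,LV}, we obtain solutions from Ky Fan's lemma. Those papers approximate a point of a polytope by points of $D$ in the same polytope. We let the approximating points leave the polytope, and control the resulting error by upper semicontinuity in the first variable.

Section 2 collects the tools and studies condition \eqref{det}. Sections 3 and 4 treat the weak and the strong problem. Section 5 contains the applications.

\section{Preliminaries}

Throughout, $X$ and $Z\neq\{0\}$ are real Hausdorff locally convex spaces, $K\subseteq X$ is nonempty and convex, and $D$ is a dense subset of $K$. The cone $C\subseteq Z$ is convex and pointed, and $z_1\le z_2$ means $z_2-z_1\in C$. Except in Section 4, we assume $\inte C\ne\emptyset$. We write $\co$ and $\aff$ for the convex and the affine hull, and $r^+=\max\{r,0\}$. A polytope is the convex hull of a finite set.

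We use the definitions of \cite{La}. A map $F:K\to Z$ is \emph{$C$-upper semicontinuous} at $x$ if, for each neighborhood $V$ of $F(x)$, one has $F(u)\in V-C$ for all $u\in K$ near $x$. It is \emph{strongly $C$-upper semicontinuous} at $x$ if, for each $c\in C\setminus\{0\}$, one has $F(x)+c-F(u)\in C\setminus\{0\}$ for all $u\in K$ near $x$. It is \emph{$C$-convex on $D$} if
\[
F\Big(\sum_{i=1}^n\lambda_iy_i\Big)\le\sum_{i=1}^n\lambda_iF(y_i)
\]
for every $n$ and every convex combination of points $y_1,\dots,y_n\in D$ that itself belongs to $D$. For $Z=\R$ and $C=\R_+$ we simply say \emph{convex on $D$}.

If $K$ is compact, $\|\cdot\|_K$ denotes the Minkowski functional of the compact, convex and symmetric set $K-K$. It is a norm on $\spn(K-K)$, with closed unit ball $K-K$.

We need three known facts.

\begin{lemma}[Ky Fan \cite{Fan61}]\label{fan}
Let $M$ be a nonempty subset of a Hausdorff topological vector space, and let $G(y)$, $y\in M$, be closed sets, one of which is compact. If $\co F\subseteq\bigcup_{y\in F}G(y)$ for every finite $F\subseteq M$, then $\bigcap_{y\in M}G(y)\ne\emptyset$.
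\end{lemma}

\begin{lemma}[{\cite[Lemma 3.1]{LV}}]\label{lv}
If $D$ is self-segment-dense in $K$ and $F\subseteq D$ is finite, then $D\cap\co F$ is dense in $\co F$.
\end{lemma}

The third is the nonlinear scalarization of Gerth and Weidner \cite{GW}. We include the argument, since $C$ need not be closed.

\begin{lemma}\label{scal}
Fix $e\in\inte C$ and put $\xi(z)=\inf\{t\in\R:z\le te\}$. Then $\xi$ is real valued, and $\xi(z)<0$ if and only if $z\in-\inte C$. If $F:K\to Z$ is $C$-upper semicontinuous at $x$, or $C$-convex on $D$, then $\xi\circ F$ is upper semicontinuous at $x$, or convex on $D$, respectively. Conversely, if a real function $g$ has one of the latter properties, then $g(\cdot)e$ has the corresponding former one.
\end{lemma}

\begin{proof}
Pointedness gives $0\notin\inte C$, and $C+\inte C=\inte C$. For large $t$ we have $te\pm z\in\inte C$. Then $z\le te$, whereas $z\le-te$ would give $0\in\inte C$. So $\xi(z)$ is finite. By its definition $\xi$ is sublinear and monotone, and $\xi(z)<t$ exactly when $te-z\in\inte C$. This proves the assertions on the sign and on the convexity of $\xi\circ F$. For semicontinuity, use the neighborhood $V=F(x)+\eps e-\inte C$. It satisfies $V-C=V$, and $\xi<\xi(F(x))+\eps$ on $V$. The converse assertions hold because $t\mapsto te$ is linear, continuous and increasing.
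\end{proof}

Next we give \eqref{det} a geometric form.

\begin{definition}
A \emph{weight} is a function $\omega:K\times D\to[1,\infty[$ such that $\omega(\cdot,y)$ is upper semicontinuous on $K$ for each $y\in D$. It is \emph{admissible} if, for all $x\in K$ and $y\in K\setminus D$, there is a neighborhood $U$ of $y$ such that $\omega(x,\cdot)$ is bounded on $U\cap D$.

The set $D$ is \emph{$\omega$-dense} if, for all $z\in\co D$ and $\eps>0$, there are $x,w_1,\dots,w_m\in D$ and $t_1,\dots,t_m\ge0$ with
\begin{equation}\label{approx}
x=z+\sum_{j=1}^mt_j(w_j-z),\qquad \sum_{j=1}^mt_j\,\omega(x,w_j)<\eps.
\end{equation}
\end{definition}

Since $\omega\ge1$, \eqref{approx} gives $\sum_jt_j<\eps$. Thus, for $\eps\le1$, the point $x$ is a convex combination of $z,w_1,\dots,w_m$.

For $z\in\co D$, let $P_z$ be the convex cone generated by $D-z$. For $x\in K$ and $u\in P_z$ put
\begin{equation}\label{gauge}
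p_{z,x}(u)=\inf\Big\{\sum_jt_j\,\omega(x,w_j):\ u=\sum_jt_j(w_j-z),\ t_j\ge0,\ w_j\in D\Big\},
\end{equation}
all sums being finite. This is a conic version of the usual convex envelope, cf.\ \cite{PW}. The function $p_{z,x}$ is finite, nonnegative and sublinear on $P_z$. It vanishes at $0$, and $p_{z,x}(y-z)\le\omega(x,y)$ for $y\in D$. For fixed $u$, the function $x\mapsto p_{z,x}(u)$ is an infimum of upper semicontinuous functions, hence upper semicontinuous. Finally, $D$ is $\omega$-dense if and only if
\begin{equation}\label{zero}
\inf_{x\in D}p_{z,x}(x-z)=0,\quad\forall z\in\co D.
\end{equation}

\begin{lemma}\label{equiv}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $D$ is convexly determining.
\item[(b)] $\inf_D\varphi\le\varphi\big(\frac{a+b}2\big)$ for all $a,b\in D$ and all convex $\varphi:\co D\to\R$.
\item[(c)] $D$ is $\omega$-dense for every weight $\omega$ that does not depend on its first variable.
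\end{itemize}
If $K$ is compact, they hold if and only if $D$ is $\omega$-dense for every weight $\omega$.
\end{lemma}

\begin{proof}
Clearly (a) implies (b). Assume (b), and let $S$ be the set of all $z\in\co D$ such that $\inf_D\varphi\le\varphi(z)$ for every convex $\varphi:\co D\to\R$. Then $D\subseteq S$. If $u,v\in S$ and $\varphi$ is convex, then
\[
\varphi\Big(\frac{u+v}2\Big)\ge\inf_{a\in D}\varphi\Big(\frac{a+v}2\Big)\ge\inf_{a,b\in D}\varphi\Big(\frac{a+b}2\Big)\ge\inf_D\varphi .
\]
So $S$ is closed under midpoints, and it contains all convex combinations of points of $D$ with dyadic coefficients. For $y_1,\dots,y_n\in D$, the convex function $\lambda\mapsto\varphi(\sum_i\lambda_iy_i)$ is continuous on the relative interior of the standard simplex. Hence $S$ contains all such combinations with positive coefficients, and (a) follows.

Assume (a), let $\omega$ be as in (c), and let $z\in\co D$. Then $p_{z,x}=p_z$ does not depend on $x$. The function $y\mapsto p_z(y-z)$ is convex and nonnegative on $\co D$ and vanishes at $z$. Thus \eqref{det} gives \eqref{zero}.

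Assume (c), and let $\varphi:\co D\to\R$ be convex, $z\in\co D$ and $0<\eps<1$. Apply \eqref{approx} with $\omega(x,y)=1+|\varphi(y)-\varphi(z)|$. We obtain $x\in D$ with
\[
\varphi(x)\le\varphi(z)+\sum_jt_j\big(\varphi(w_j)-\varphi(z)\big)<\varphi(z)+\eps,
\]
which proves (a).

If $K$ is compact, any weight $\omega$ is majorized by the finite function $y\mapsto\max_{x\in K}\omega(x,y)$. This gives the last assertion.
\end{proof}

The next criterion does not need compactness.

\begin{lemma}\label{crit}
Suppose that for each $z\in\co D$ there is a finite set $F\subseteq D$ such that $D$ meets $(1-t)z+t\co F$ for all $t\in\,]0,1[$. Then $D$ is $\omega$-dense for every weight $\omega$, and in particular it is convexly determining. The supposition holds if $D$ is self-segment-dense, and also if $K$ is finite dimensional.
\end{lemma}

\begin{proof}
By upper semicontinuity, $\omega$ has a finite upper bound $R$ on $\co(F\cup\{z\})\times F$. A point $x\in D\cap((1-t)z+t\co F)$ has the form $z+\sum_jt_j(w_j-z)$ with $w_j\in F$, $t_j\ge0$ and $\sum_jt_j=t$. Hence \eqref{approx} holds as soon as $tR<\eps$.

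In both special cases we can choose a finite $F\subseteq D$ so that $Q=\co F$ contains $z$ and $D\cap Q$ is dense in $Q$. In the first case this is Lemma \ref{lv}. In the second, $\aff D=\aff K$, so we may require $\aff F=\aff K$. The relative interior of $Q$ is then open in $K$ and dense in $Q$, which gives the claim. Now $(1-t)z+tQ$ is a subset of $Q$ with nonempty interior in $\aff Q$, and therefore it meets $D$.
\end{proof}

Thus a dense subset of a square is convexly determining even if no three of its points are collinear. In the following example the conclusion of Lemma \ref{lv} fails for every $F$ with more than one point.

\begin{example}\label{grid}
Let $K$ be the closed unit ball of $l_2$ with the weak topology, and let $E_n$ be the span of the first $n$ unit vectors $e_1,\dots,e_n$. Let $D$ consist of the points of $K$ of the form
\[
\tfrac1m(k_1,\dots,k_{n-1},\pm1,0,0,\dots),\qquad m,n\in\{1,2,\dots\},\quad k_i\in\mathbb Z.
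\]
By rounding coordinates, every $u\in E_{n-1}$ with $\|u\|<1$ is a limit of points of $D\cap E_n$. So $D$ is dense in $K$. Given $z\in\co D$, choose $n$ with $z\in E_{n-1}$ and put $F=\{\pm e_1,\dots,\pm e_n\}\subseteq D$. The set $(1-t)z+t\co F$ is a neighborhood of $(1-t)z$ in $E_n$, so it meets $D$. By Lemma \ref{crit}, $D$ is convexly determining.

However, $D\cap Q$ is nowhere dense in $Q$ for every polytope $Q$ with more than one point. Indeed, let $A=\aff Q$. If $A\not\subseteq\bigcup_nE_n$, then $D\cap A$ lies in a proper affine subspace of $A$. Otherwise, let $n$ be minimal with $A\subseteq E_n$. On $D\cap A$ the $n$th coordinate takes values in the closed nowhere dense set $\{0\}\cup\{\pm1/m:m\ge1\}$. This settles the case in which that coordinate is not constant on $A$. If it is constant, it is nonzero and determines $m$, so $D\cap A$ is finite.
\end{example}

The unit sphere of $l_2$, on the other hand, is not convexly determining, as $\varphi=\|\cdot\|$ shows.

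\section{Convexly Determining Sets and the Weak Vector Equilibrium Problem}

We first consider compact sets $K$, and then closed ones. We fix $e\in\inte C$ and the function $\xi$ of Lemma \ref{scal}. Our main result reads as follows.

\begin{theorem}\label{main}
Let $K$ be compact and convex, and let $D$ be dense in $K$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $D$ is convexly determining.
\item[(b)] For every $f:K\times K\to Z$ satisfying {\rm(i)}, {\rm(iii)} and {\rm(iv)}, there is $x_0\in K$ with
\begin{equation}\label{onD}
f(x_0,y)\notin-\inte C,\quad\forall y\in D.
\end{equation}
\end{itemize}
If they hold, then problem \eqref{weak} has a solution for every $f$ satisfying {\rm(i)--(iv)}.
\end{theorem}

We prove the two directions as lemmas, in a form that also serves the later theorems. The first lemma uses the coercivity condition of \cite{La}, which is automatic for compact $K$:
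\begin{itemize}
\item[(v)] there are a compact set $K_0\subseteq X$ and $y_0\in D$ with $f(x,y_0)\in-\inte C$ for all $x\in K\setminus K_0$.
\end{itemize}

\begin{lemma}\label{exist}
Let $K$ be closed, let $f$ satisfy {\rm(i)}, {\rm(iii)}, {\rm(iv)} and {\rm(v)}, and put $g=\xi\circ f$. Suppose that, for every continuous seminorm $\rho$ on $X$, the set $D$ is $\omega_\rho$-dense for the weight
\[
\omega_\rho(x,y)=1+g(x,y)^++\rho(y).
\]
Then \eqref{onD} has a solution $x_0\in K$. If {\rm(ii)} holds as well, then $x_0$ solves \eqref{weak}.
\end{lemma}

\begin{proof}
By Lemma \ref{scal}, $g$ satisfies the scalar versions of (i), (iii) and (iv). In particular, each $\omega_\rho$ is a weight, and the sets
\[
G(y)=\{x\in K:g(x,y)\ge0\},\quad y\in D,
\]
are closed. By (v), $G(y_0)$ is compact.

Suppose that the covering condition of Lemma \ref{fan} fails. Then there is a convex combination $z=\sum_{i=1}^n\lambda_iy_i$ of points of $D$ with $g(z,y_i)<0$ for all $i$. By upper semicontinuity, there are $\eta\in\,]0,1[$ and a continuous seminorm $\rho$ such that
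\begin{equation}\label{near}
g(x,y_i)<-\eta\quad\text{for all $i$ and all $x\in K$ with }\rho(x-z)<1.
\end{equation}
Take $x,w_j,t_j$ as in \eqref{approx}, for the weight $\omega_\rho$ and $\eps=\eta/(2+2\rho(z))$. Then $t=\sum_jt_j<1/2$, and
\[
\rho(x-z)\le\sum_jt_j\big(\rho(w_j)+\rho(z)\big)\le(1+\rho(z))\,\eps<1,
\]
so \eqref{near} applies to $x$. Moreover, $x$ belongs to $D$, and
\[
x=\sum_i(1-t)\lambda_iy_i+\sum_jt_jw_j
\]
is a convex combination of points of $D$. By (iv) and (iii),
\[
0\le g(x,x)\le(1-t)\sum_i\lambda_ig(x,y_i)+\sum_jt_jg(x,w_j)<-\frac\eta2+\eps\le0,
\]
a contradiction.

Lemma \ref{fan} now gives $x_0\in K$ with $g(x_0,\cdot)\ge0$ on $D$, which is \eqref{onD}. Under (ii), $g(x_0,\cdot)$ is upper semicontinuous at each point of $K\setminus D$. Since $D$ is dense, it is nonnegative there too.
\end{proof}

The second lemma turns any failure of $\omega$-denseness into a problem without solutions. Its bilinear term is modelled on the bifunction $\langle x,y\rangle-1$, which was used for the unit sphere in \cite{LV}.

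\begin{lemma}\label{counter}
Let $K$ be compact, and let $\omega$ be a weight for which $D$ is not $\omega$-dense. Then there are $g:K\times D\to\R$ and constants $\gamma,c>0$ such that:
\begin{itemize}
\item[(1)] $g(\cdot,y)$ is upper semicontinuous on $K$ for all $y\in D$;
\item[(2)] $g(x,\cdot)$ is convex on $D$ for all $x\in K$;
\item[(3)] $g(x,x)\ge0$ for all $x\in D$;
\item[(4)] $\inf_{y\in D}g(x,y)\le-\gamma$ for all $x\in K$;
\item[(5)] $g\le\omega+c$.
\end{itemize}
If $\omega$ does not depend on its first variable, then each $g(\cdot,y)$ is continuous and affine.
\end{lemma}

\begin{proof}
By \eqref{zero}, there are $z\in\co D$ and $\delta>0$ with
\begin{equation}\label{far}
p_{z,x}(x-z)\ge\delta,\quad\forall x\in D.
\end{equation}
Write $z=\sum_{i=1}^n\lambda_iy_i$ as a convex combination of points of $D$ with all $\lambda_i>0$, and let $E=\spn\{y_1-z,\dots,y_n-z\}$. The relation $\sum_i\lambda_i(y_i-z)=0$ shows that $-(y_i-z)\in P_z$ for each $i$. Hence $E\subseteq P_z$.

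Give $E$ an inner product $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$ and orthonormal basis $(b_k)$. The finitely many upper semicontinuous functions $x\mapsto p_{z,x}(\pm b_k)$ are bounded above on $K$. By sublinearity, there is $L>0$ with
\begin{equation}\label{lip}
p_{z,x}(u)\le L|u|,\quad\forall x\in K,\ u\in E.
\end{equation}
The Hahn--Banach theorem provides a continuous linear projection $\pi$ of $X$ onto $E$. Define affine maps $s$ and $r$ by
\[
s(y)=\pi(y-z),\qquad r(y)=y-z-s(y).
\]
For $y\in D$ we have $r(y)\in P_z+E\subseteq P_z$. We may therefore set
\[
g(x,y)=p_{z,x}(r(y))+\langle s(x),s(y)\rangle-\gamma,\qquad
\gamma=\min\Big\{\frac\delta2,\frac{\delta^2}{4L^2}\Big\}.
\]

Properties (1) and (2), and the last assertion, follow from the properties of $p_{z,x}$ listed after \eqref{gauge}. For $x\in D$, \eqref{far} and \eqref{lip} give
\[
\delta\le p_{z,x}(r(x))+L|s(x)|.
\]
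So at least one of the nonnegative numbers $p_{z,x}(r(x))$ and $|s(x)|^2$ is at least $\gamma$, which proves (3). Since $r(y_i)=0$ and $\sum_i\lambda_is(y_i)=0$, we have $\sum_i\lambda_ig(x,y_i)=-\gamma$ for every $x\in K$. This gives (4). Finally, let $R=\max_K|s|$. For $y\in D$,
\[
p_{z,x}(r(y))\le p_{z,x}(y-z)+p_{z,x}(-s(y))\le\omega(x,y)+LR,
\]
so (5) holds with $c=1+LR+R^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If (a) holds, then $D$ is $\omega$-dense for every weight, by Lemma \ref{equiv}. Lemma \ref{exist} gives (b) and the last assertion.

If (a) fails, Lemma \ref{equiv} provides a weight to which Lemma \ref{counter} applies. Put $f(x,y)=g(x,y)e$ for $y\in D$, and $f(x,y)=0$ otherwise. By (1)--(3) and Lemma \ref{scal}, $f$ satisfies (i), (iii) and (iv). By (4), no $x_0$ satisfies \eqref{onD}.
\end{proof}

\begin{remark}
Condition (a) implies both existence assertions of Theorem \ref{main} in any Hausdorff topological vector space $X$. Local convexity was used in Lemma \ref{exist} only to place $x$ in a prescribed neighborhood of $z$. For compact $K$ this is automatic for small $\eps$, because $x\in z+t(K-z)$ with $t<\eps$, and $K-z$ is bounded. One can then work with the weight $1+g^+$.
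\end{remark}

Hypothesis (ii) forces $\xi\circ f(x,\cdot)$ to be bounded above near each point of $K\setminus D$. Taking this into account, we obtain the exact range of validity of Theorem \ref{tL} with its hypotheses on $f$ unchanged. We call $f$ \emph{bounded above} if $f(K\times K)\subseteq b-C$ for some $b\in Z$.

\begin{theorem}\label{verbatim}
Let $K$ be compact and convex, and let $D$ be dense in $K$.
\begin{itemize}
\item[(a)] Problem \eqref{weak} is solvable for every $f$ satisfying {\rm(i)--(iv)} if and only if $D$ is $\omega$-dense for every admissible weight $\omega$.
\item[(b)] Problem \eqref{weak} is solvable for every $f$ that satisfies {\rm(i)--(iv)} and is bounded above if and only if
\begin{equation}\label{homo}
D\cap\big((1-t)z+t\co D\big)\ne\emptyset,\quad\forall z\in\co D,\ t\in\,]0,1[.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) Under (ii) the weights $\omega_\rho$ are admissible, so sufficiency follows from Lemma \ref{exist}. Conversely, suppose that $D$ is not $\omega$-dense for some admissible $\omega$, and take $g$ from Lemma \ref{counter}. Extend it to $K\times K$ by
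\[
g(x,y)=\inf_U\ \sup_{w\in U\cap D}g(x,w)^+,\quad y\in K\setminus D,
\]
where $U$ runs over the open neighborhoods of $y$. This number is finite by (5) and admissibility. If $y\in K\setminus D$ and $\alpha>g(x,y)$, there is such a $U$ with $g(x,\cdot)^+\le\alpha$ on $U\cap D$. By the definition of the extension, $g(x,\cdot)\le\alpha$ on all of $U\cap K$. Hence $g(x,\cdot)$ is upper semicontinuous at $y$. Thus $f=ge$ satisfies (i)--(iv), and by (4) problem \eqref{weak} has no solution.

(b) Condition \eqref{homo} says that $D$ is $\omega$-dense for $\omega\equiv1$. Indeed, a point of the intersection has the form given in \eqref{approx} with $\sum_jt_j=t$. Conversely, if $x$ has that form with $\sum_jt_j<t$, then $x=(1-t)z+tw$, where $w=z+\sum_j(t_j/t)(w_j-z)\in\co D$.

So \eqref{homo} implies that $D$ is $\omega$-dense for every bounded weight. If $f$ is bounded above, the weights $\omega_\rho$ are bounded, and Lemma \ref{exist} applies. If \eqref{homo} fails, use the construction in (a) with $\omega\equiv1$. By (5), it gives $f\le(1+c)e$.
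\end{proof}

The next example shows that the conditions in Theorem \ref{main} and Theorem \ref{verbatim}(a) are different.

\begin{example}
Let $K$ be the closed unit ball of $l_2$ with the weak topology, $B$ the open unit ball, and $\ell$ a linear functional that is not norm continuous. Put $D=\{x\in K:|\ell(x)|\ge1\}$. For $u\in B$ there are vectors $v$ of arbitrarily small norm with $u\pm v\in D$. Hence $D$ is norm dense in $K$ and $B\subseteq\co D$. The function $|\ell|$ shows that $D$ is not convexly determining.

Let $\omega$ be admissible. For $x\in K$ and $u\in B$, let $h_x(u)$ be the infimum of $\sum_j\mu_j\omega(x,w_j)$ over all representations $u=\sum_j\mu_jw_j$ as a convex combination of points of $D$. Since $0\in K\setminus D$, admissibility and the midpoint representations above show that the convex function $h_x$ is bounded on a norm neighborhood of $0$. It is therefore norm continuous on $B$. Also $\sup_xh_x(u)<\infty$ for each $u\in B$, because $K$ is compact. By Baire's theorem, there are an open ball $B'\subseteq B$ and $R>0$ with $h_x<R$ on $B'$ for all $x\in K$. Given $z\in\co D$ and $t\in\,]0,1[$, norm denseness provides $x=(1-t)z+tu\in D$ with $u\in B'$. Since $h_x(u)<R$, we obtain \eqref{approx} with $\eps=tR$. So $D$ is $\omega$-dense.
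\end{example}

We can now decide when denseness alone is enough.

\begin{theorem}\label{dim}
Let $K$ be compact and convex. If $K$ is finite dimensional, then \eqref{weak} is solvable for every dense set $D\subseteq K$ and every $f$ satisfying {\rm(i)--(iv)}. If $K$ is infinite dimensional, there are a relatively open dense set $D\subseteq K$ and a bifunction $f$, bounded above and satisfying {\rm(i)--(iv)}, for which \eqref{weak} has no solution.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{crit} and Theorem \ref{main}.

Let $K$ be infinite dimensional. Consider the identity map from $K$, with the topology of $X$, to $K$ with the metric $\|x-y\|_K$. If it were continuous, the unit ball $K-K$ would be norm compact, contrary to Riesz's theorem. Hence there are $u\in K$, $\eps>0$ and a net $u_\alpha\to u$ in $K$ with $\|u_\alpha-u\|_K\ge\eps$ for all $\alpha$. Choose $v\in K\setminus\{u\}$ and $t\in\,]0,1[$ with
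\[
t<\tfrac12\|u-v\|_K,\qquad t<\tfrac12(1-t)\eps.
\]
Put $z=(u+v)/2$, $H=(1-t)z+tK$ and $D=K\setminus H$.

The set $H$ is compact, contains $z$, and has $\|\cdot\|_K$-diameter at most $t$. So $D$ is open in $K$ and contains $u$ and $v$, whence $z\in\co D$. For $x=(1-t)z+tw\in H$ with $w\in K$, the points
\[
x_\alpha=(1-t)\frac{u_\alpha+v}2+tw\in K
\]
converge to $x$. They satisfy $\|x_\alpha-x\|_K>t$, so they lie in $D$. Thus $D$ is dense in $K$. Since $(1-t)z+t\co D\subseteq H$, condition \eqref{homo} fails, and Theorem \ref{verbatim}(b) provides $f$.
\end{proof}

For closed sets we have the following extension of \cite[Theorem 3.3]{La}.

\begin{theorem}
Let $K$ be closed and convex, and let the dense set $D\subseteq K$ be $\omega$-dense for every admissible weight. If $f$ satisfies {\rm(i)--(v)}, then \eqref{weak} has a solution. The assumption on $D$ holds for self-segment-dense sets, and for all dense sets when $K$ is finite dimensional.
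\end{theorem}

\begin{proof}
By (ii), the weights $\omega_\rho$ are admissible. Apply Lemmas \ref{exist} and \ref{crit}.
\end{proof}

\section{Self-Segment-Dense Sets and the Strong Vector Equilibrium Problem}

The proof of Lemma \ref{exist} depends on the fact that an element of $-\inte C$ stays in $-\inte C$ after a small perturbation. This can fail for $-C\setminus\{0\}$, and we show that the hypothesis on $D$ then cannot be weakened at all. In this section $\inte C$ may be empty. We assume instead that
\begin{equation}\label{cone}
\text{there are }k,e\in C\setminus\{0\}\text{ with }tk-e\notin C\text{ for all }t>0.
\end{equation}

\begin{theorem}\label{tstrong}
Let $C$ satisfy \eqref{cone}, let $K$ be compact and convex, and let $D$ be dense in $K$. Then $D$ is self-segment-dense if and only if problem \eqref{strong} is solvable for every $f:K\times K\to Z$ with these properties:
\begin{itemize}
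\item[(i$'$)] $f(\cdot,y)$ is strongly $C$-upper semicontinuous on $K$ for every $y\in D$;
\item[(ii$'$)] $f(x,\cdot)$ is strongly $C$-upper semicontinuous at each point of $K\setminus D$ for every $x\in K$;
\item[(iii$'$)] $f(x,\cdot)$ is $C$-convex on $D$ for every $x\in D$;
\item[(iv$'$)] $f(x,x)\notin-C\setminus\{0\}$ for every $x\in D$.
\end{itemize}
\end{theorem}

\begin{proof}
Solvability for self-segment-dense $D$ is \cite[Theorem 4.1]{La}. Suppose that $D$ is not self-segment-dense. Then there are distinct points $a,u,v,b$, lying in this order on a segment, with $a,b\in D$ and $D\cap\,]u,v[\,=\emptyset$. Put $A=[a,u]$, $B=[v,b]$ and $\delta=\|u-v\|_K>0$. For $x,y\in K$ define
\[
q(y)=\min_{w\in[a,b]}\|y-w\|_K,\qquad
h(x,y)=\begin{cases}\|y-b\|_K,&x\in A,\\ \|y-a\|_K,&x\in B,\\ 0,&x\notin A\cup B.\end{cases}
\]
Both functions take values in $[0,1]$ and are convex in $y$, and $q$ vanishes exactly on $[a,b]$. Let
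\[
f(x,y)=\begin{cases}q(y)e+(h(x,y)-\delta)k,&y\in D,\\ e+k,&y\in K\setminus D.\end{cases}
\]
Property (iii$'$) is clear.

If a map $F$ satisfies $F(x')\le F(x)$ for all $x'$ near $x$, then it is strongly $C$-upper semicontinuous at $x$, because $c+C\subseteq C\setminus\{0\}$ for $c\in C\setminus\{0\}$. Since $A$ and $B$ are closed and disjoint, $h(x',y)\le h(x,y)$ for all $x'$ near any given $x$. This gives (i$'$). Since $f\le e+k$ everywhere, (ii$'$) holds too.

To check (iv$'$), let $x\in D$. If $x\in[a,b]$, then $x\in A\cup B$ and $h(x,x)\ge\delta$. So $f(x,x)$ lies in $C$, which is disjoint from $-C\setminus\{0\}$. If $x\notin[a,b]$, then $q(x)>0$, and by \eqref{cone}
\[
-f(x,x)=q(x)\Big(\frac{\delta}{q(x)}k-e\Big)\notin C.
\]

Finally, $f(x,b)=-\delta k$ for $x\in A$, and $f(x,a)=-\delta k$ for $x\in K\setminus A$. Hence \eqref{strong} has no solution.
\end{proof}

\begin{remark}
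Suppose that $\inte C\ne\emptyset$. If there is $k\in C\setminus(\{0\}\cup\inte C)$, then \eqref{cone} holds with any $e\in\inte C$, since $tk-e\in C$ would give $k\in\inte C$. Otherwise $C\setminus\{0\}=\inte C$, and problems \eqref{weak} and \eqref{strong} are the same. So, among cones with interior points, Theorem \ref{tstrong} covers all those for which the two problems differ. For instance, take $C=\R^2_+$, let $K$ be a square, and let $D$ be $K$ with a nontrivial closed segment removed from its interior. Then the weak existence theorem holds on $D$, and the strong one does not.
\end{remark}

\section{Applications}

\subsection{Minimax Theorems on Dense Sets}

Minimax theorems on self-segment-dense sets, and on general dense sets under an equicontinuity assumption, were obtained in \cite{La2}. For concave-convex functions whose concave variable ranges over a compact set, \eqref{det} is again the exact condition.

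\begin{theorem}
Let $K$ be compact and convex, and let $D$ be dense in $K$. Then $D$ is convexly determining if and only if
\begin{equation}\label{mm}
\sup_{u\in Y}\inf_{y\in D}h(u,y)=\inf_{y\in D}\sup_{u\in Y}h(u,y)
\end{equation}
for every nonempty compact convex subset $Y$ of a Hausdorff topological vector space and every $h:Y\times D\to\R$ that is concave and upper semicontinuous in $u$ and convex on $D$ in $y$.
\end{theorem}

\begin{proof}
Let $D$ be convexly determining, and let $c\in\R$ exceed the left side of \eqref{mm}. By compactness, there are $y_1,\dots,y_n\in D$ with $\min_ih(u,y_i)<c$ for all $u\in Y$. The theorem of Fan, Glicksberg and Hoffman \cite{FGH} states that if finitely many real convex functions on a convex set are nowhere simultaneously negative, then some convex combination of them is nonnegative. Applied to the functions $c-h(\cdot,y_i)$, it gives convex coefficients $\lambda_i$ with $\sum_i\lambda_ih(\cdot,y_i)\le c$ on $Y$.

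Put $z=\sum_i\lambda_iy_i$ and $\omega(x,y)=1+\max_{u\in Y}(h(u,y)-c)^+$, and let $0<\eps<1$. By Lemma \ref{equiv}, there are $x,w_j,t_j$ as in \eqref{approx}. With $t=\sum_jt_j$, we have for all $u\in Y$
\[
h(u,x)-c\le(1-t)\sum_i\lambda_i\big(h(u,y_i)-c\big)+\sum_jt_j\big(h(u,w_j)-c\big)<\eps.
\]
So the right side of \eqref{mm} is at most $c$. This proves ``$\ge$'' in \eqref{mm}, and ``$\le$'' always holds.

If $D$ is not convexly determining, Lemmas \ref{equiv} and \ref{counter} give a function $g$ that is continuous and affine in its first variable. For $Y=K$ and $h=g$, the left side of \eqref{mm} is at most $-\gamma$ by (4), and the right side is nonnegative by (3).
\end{proof}

\subsection{Vector Variational Inequalities of Minty Type}

Let $L(X,Z)$ be the space of continuous linear operators from $X$ to $Z$, and write $\langle T,x\rangle=T(x)$. The next result was proved for self-segment-dense sets in \cite[Section 5.2]{La}. In finite dimension it now applies to every dense set.

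\begin{theorem}
Let $K$ be compact and convex, let $D\subseteq K$ be dense and convexly determining, and let $F:K\to L(X,Z)$. Suppose that the map $y\mapsto\langle F(y),y-x\rangle$ is $C$-upper semicontinuous at each point of $K\setminus D$ for every $x\in K$, and $C$-convex on $D$ for every $x\in D$. Then some $x_0\in K$ satisfies
\[
\langle F(y),y-x_0\rangle\notin-\inte C,\quad\forall y\in K.
\]
\end{theorem}

\begin{proof}
The bifunction $f(x,y)=\langle F(y),y-x\rangle$ is continuous in $x$ and vanishes on the diagonal, so it satisfies (i) and (iv). Properties (ii) and (iii) are assumed. Theorem \ref{main} applies.
\end{proof}

\end{document}
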